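\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Odd}{\mathrm{Odd}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Near-Linear Algorithm for Balanced Clustering via Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of objects is a convincing cluster when the similarities that hold it together are much stronger than those that tie it to the rest of the data. Caraballo, D\'iaz-B\'a\~nez and Kroher measure this by the ratio of the heaviest outgoing edge of a cluster to the lightest edge of its maximum spanning tree, and minimize the largest ratio in a partition. Given a maximum spanning tree on $n$ vertices, their algorithm takes $O(k^2n^3)$ time for $k$ clusters, and $O(n^3)$ time when the number of clusters is free. We solve the first problem exactly in $O(n\log^3k)$ deterministic time or $O(n\log^2k\log\log k)$ expected time, and the second in $O(n\log n)$ time. In the algebraic model the last bound is optimal, and the first problem needs $\Omega(n\log k)$ operations on the weights when $2\log n\le k\le n/2$. Our algorithm uses only $O(n\log k)$ such operations.
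\end{abstract}

\section{Introduction}

Many clustering methods represent a dataset as a graph whose edge weights are similarities, and then look for a partition of the vertices that optimizes a quality measure. When the groups in the data have different densities, no single similarity threshold separates all of them. It is then natural to judge each cluster on its own scale, by comparing its separation from the other vertices with its internal cohesion.

Caraballo, D\'iaz-B\'a\~nez and Kroher~\cite{CDK} introduced a measure of this kind, motivated by load balancing in sensor networks and robot teams and by the analysis of melodies. They reduced the resulting min-max problem to a maximum spanning tree and solved it there by dynamic programming. In this paper we bring the running time down from a high polynomial to nearly linear, and we prove lower bounds. With the tree given, the bounds are as follows.

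\begin{center}
\begin{tabular}{lll}
\hline
 & exactly $k$ clusters & at least two clusters\\
\hline
Algorithm of \cite{CDK} & $O(k^2n^3)$ & $O(n^3)$\\
New, deterministic & $O(n\log k+n\log^4k/\log n)$ & $O(n\log n)$\\
New, Las Vegas & $O(n\log^2k\log\log k)$ & \\
New lower bound & $\Omega(n\log k)$ if $2\log n\le k\le n/2$ & $\Omega(n\log n)$\\
\hline
\end{tabular}
\end{center}

These are Theorems~\ref{thm:main}, \ref{thm:free} and~\ref{thm:lower}. All the algorithms are exact and allow ties among the weights. If the input is a similarity matrix, as in~\cite{CDK}, the total time including Prim's algorithm is $O(n^2)$ for every $k$, which is linear in the size of the input.

The starting point is that an optimal solution can be assembled from $2n-1$ candidate clusters, the nodes of the single-linkage dendrogram. Choosing exactly $k$ of them is a subset sum problem on a tree, which we solve by a hierarchy of sumset computations. The randomized bound rests on a further property: there is a solution for which, at all but polylogarithmically many places in the lower part of this hierarchy, the required sum has a unique representation. Such sums can be detected by counting modulo~2.

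\subsection{Related work}

Spanning trees have been used for clustering since the work of Gower and Ross~\cite{GR} on single linkage and of Zahn~\cite{Zahn}. For the measure studied here, we know of no earlier improvement on the bounds of~\cite{CDK}. Xu and Yang~\cite{XY} recently treated a different bottleneck problem, a bipartition with prescribed sizes and minimum diameter, by combining a maximum spanning tree with binary search and subset sum.

Selecting clusters from a given hierarchy is also well studied. Awasthi, Blum and Sheffet~\cite{ABS} find the best $k$-pruning of the single-linkage tree by dynamic programming. Campello et al.~\cite{FOSC} give a bottom-up rule for a free number of clusters, and Simpson and Campello~\cite{SC} add constraints on that number. Dhulipala et al.~\cite{DDGG} build a dendrogram of height $h$ in $O(n\log h)$ work using meldable heaps. We adapt their idea to build only its top levels.

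Balanced evaluation of a tree goes back to Brent~\cite{Brent}, and it has been combined with convolution for knapsack problems on trees~\cite{BIS,CMWW}. Reusing the settled parts of a tree during a search is in the spirit of Frederickson~\cite{Fred}. The computation of sumsets from random parities is due to Indyk~\cite{Indyk}, and we rely on the convolution algorithm of Chan et al.~\cite{CJVX}. Our uniqueness lemma adapts the pigeonhole exchange of Eisenbrand and Shmonin~\cite{ES}, and our lower bounds build on the classical one for the maximum gap problem~\cite{LW}.

\section{Problem statement}

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and weights $w:E\to(0,1)$. A \emph{cluster} is a nonempty set $C\subseteq V$ for which $G[C]$ is connected. Let $M(C)$ be the largest weight of an edge leaving $C$, with $M(V)=0$. Let $\mu(C)$ be the smallest weight in a maximum spanning tree of $G[C]$, with $\mu(C)=1$ if $|C|=1$. A \emph{$k$-clustering} $\cC$ is a partition of $V$ into $k$ clusters. Following~\cite{CDK}, the \emph{values} of a cluster and of a clustering are
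$$\varPhi(C)=\frac{M(C)}{\mu(C)},\qquad \Phi(\cC)=\max_{C\in\cC}\varPhi(C).$$
For a given $k$ with $2\le k\le n$, Problem~\ref{p:fixed} is to find a clustering that attains
\begin{equation}\label{p:fixed}
\OPT_k=\min\{\Phi(\cC)\mid \cC\text{ is a $k$-clustering of }G\}.
\end{equation}
Problem~\ref{p:free} is to find a clustering that attains
\begin{equation}\label{p:free}
\min_{2\le k\le n}\OPT_k.
\end{equation}

Running times assume that a maximum spanning tree $T$ of $G$ is given. The machine is a RAM with words of $\Theta(\log n)$ bits and separate registers for real numbers. On reals it can perform $+,-,\times,/$ and comparisons at unit cost, but no rounding. We call these \emph{weight operations}. Logarithms are in base 2, and $\log\log k$ stands for $\max\{1,\log\log k\}$.

\section{Properties of the optimal clustering}

We use the cycle property: a spanning tree is maximum if and only if no edge of the graph is heavier than any edge on the tree path between its endpoints.

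Order the edges of $T$ by increasing weight, breaking ties by index, and denote this order by $\prec$. The \emph{dendrogram} $\cD$ is the following binary tree, whose \emph{nodes} are sets of vertices. Its root is $V$, at depth $0$. The children of a node $C$ with $|C|>1$ are the two components obtained by removing the $\prec$-least edge of $T[C]$, and $h(C)$ denotes the weight of that edge. Singletons are leaves and have $h(C)=1$.

Each edge $e$ of $T$ is removed at exactly one node, denoted $K(e)$. The removed edges increase along every downward path of $\cD$, and each edge of $T$ leaving a node was removed at a proper ancestor of that node. Hence $K(e)$ is the component that contains $e$ in the forest formed by the edges $f\succeq e$.

\begin{lemma}\label{lem:value}
Every node $C\ne V$ of $\cD$, with parent $P$, is a cluster with $\varPhi(C)=h(P)/h(C)\le1$.
\end{lemma}
\begin{proof}
The graph $T[C]$ is connected, so by the cycle property it is a maximum spanning tree of $G[C]$. Thus $\mu(C)=h(C)$. If an edge of $G$ leaves $C$, then its tree path contains an edge leaving $C$ that is at least as heavy. So $M(C)$ is attained in $T$. The edges of $T$ leaving $C$ weigh at most $h(P)$, and the edge removed at $P$ is one of them. Therefore $M(C)=h(P)\le h(C)$.
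\end{proof}

The next lemma is the classical description of single-linkage clusters, expressed in terms of $\varPhi$.

\begin{lemma}\label{lem:node}
Every cluster $C$ with $\varPhi(C)<1$ is a node of $\cD$.
\end{lemma}
\begin{proof}
Assume $|C|>1$. The edges of $G$ of weight at least $\mu(C)$ connect $C$, and none of them leaves $C$. Hence $C$ is a component of the subgraph they form. By the cycle property, the edges of $T$ of weight at least $\mu(C)$ form the same components. So $T[C]$ is connected, and its edges are strictly heavier than those leaving $C$. If $e$ is its $\prec$-least edge, then $C=K(e)$.
\end{proof}

A \emph{$k$-pruning} is a partition of $V$ into $k$ nodes of $\cD$.

\begin{theorem}\label{thm:pruning}
For $2\le k\le n$, some $k$-pruning is optimal for Problem~\ref{p:fixed}. All the nodes of a $k$-pruning have depth at most $k-1$.
\end{theorem}
\begin{proof}
Starting from $\{V\}$ and replacing a node by its children $k-1$ times gives a $k$-pruning. By Lemma~\ref{lem:value} its value is at most 1, so it is optimal unless $\OPT_k<1$. In that case every optimal clustering is a $k$-pruning by Lemma~\ref{lem:node}. Finally, if a pruning contains a node of depth $d$, then each of the $d$ subtrees hanging from the path to that node contains another member. Hence $d+1\le k$.
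\end{proof}

\begin{remark}
The numbers of clusters that achieve a given value need not form an interval. A star with weights $\frac12,\frac12,\frac14$ has $\OPT_2=\OPT_4=\frac12$ and $\OPT_3=1$. This is why the algorithm keeps sets of attainable numbers, and not only their extremes.
\end{remark}

\section{The algorithm}

Let $D$ be the part of $\cD$ of depth at most $k-1$. It has $N\le 2n-1$ nodes, each with two children or none. Given a set $\cA$ of \emph{admissible} nodes of $D$, we say that $\cA$ is \emph{feasible} if it contains a $k$-pruning. The algorithm searches for the smallest threshold on $\varPhi$ that gives a feasible set. It uses four operations:
\begin{itemize}
\item \textbf{BuildTop} computes $D$ without sorting all the edges of $T$.
\item \textbf{Decompose} arranges $D$ into a balanced hierarchy of fragments.
\item \textbf{ExactTest} decides whether $\cA$ is feasible.
\item \textbf{ParityTest} does the same with a small one-sided error, and is faster for large $k$.
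\end{itemize}

\subsection{\textbf{BuildTop}: computing $D$ from $T$}

Root $T$ at a vertex $r$. For a vertex $v$, let $T_v$ be its subtree and $c(v)$ its set of children. For $v\ne r$, let $e_v$ be the edge to its parent $p(v)$. Let $H_v$ be the set of edges $f$ of $T_v$ with $v\in K(f)$. This condition says that $f$ precedes all the edges on the path from $f$ up to $v$. Consequently,
\begin{equation}\label{eq:H}
H_v=\bigcup_{u\in c(v)}\Bigl(\{e_u\}\cup\{f\in H_u\mid f\prec e_u\}\Bigr).
\end{equation}
Put $R_u=\{f\in H_u\mid f\succ e_u\}$ for $u\ne r$, and $R_r=H_r$.

\begin{claim}\label{cl:chain}
Every edge of $T$ lies in exactly one set $R_u$. If $R_u=\{f_1\prec\dots\prec f_s\}$, then the path of $\cD$ from $\{u\}$ to the root begins with $\{u\},K(f_s),\dots,K(f_1),K(e_u)$, where the last term is omitted for $u=r$.
\end{claim}
\begin{proof}
We have $f\in R_u$ exactly when $u$ is the vertex of $K(f)$ closest to $r$. This proves the first statement. It also shows that the nodes $K(f_i)$ are the proper ancestors of $\{u\}$ that do not contain $p(u)$, or all of them if $u=r$. The lowest node containing both $u$ and $p(u)$ is $K(e_u)$.
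\end{proof}

\begin{theorem}\label{thm:top}
The tree $D$ and the values of its nodes can be computed in $O(n\log k)$ time.
\end{theorem}
\begin{proof}
Let $H'_v$ consist of the $k$ least edges of $H_v$, or of all of them if there are fewer. We compute these sets from the leaves upwards and store them in meldable max-heaps, such as leftist heaps. The heap of $v$ starts empty. For each child $u$ we do the following:
\begin{enumerate}
\item Extract from $H'_u$ all the edges $f\succ e_u$, and then insert $e_u$.
\item Meld the result into the heap of $v$, and discard maxima until at most $k$ edges remain.
\end{enumerate}
At the end we extract all the edges of $H'_r$. The result of step 1 is a subset of the term of~\eqref{eq:H} that belongs to $u$, and it contains the $k$ least edges of that term. So $H'_v$ is computed correctly. There are $O(n)$ heap operations, since each edge is inserted once, and no heap has more than $2k+1$ elements. The time is $O(n\log k)$.

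The edges extracted from $H'_u$ come out in sorted order and form $R_u\cap H'_u$, an initial segment of $R_u$. By Claim~\ref{cl:chain} we can record the parent of $K(f)$ for each of them, unless $K(f)=V$. If $|H'_u|<k$, then $H'_u=H_u$, and we also record the parent of $\{u\}$.

A node other than $V$ with no recorded parent is either $\{u\}$ with $|H'_u|=k$, or $K(f)$ with $f\in R_u\setminus H'_u$. In both cases the $k$ nodes $K(g)$, $g\in H'_u$, are proper ancestors of it, so it is not in $D$. A traversal of the recorded links from the root, stopped at depth $k-1$, therefore yields $D$. The values follow from Lemma~\ref{lem:value}.
\end{proof}

\subsection{\textbf{Decompose}: computing a hierarchy of fragments from $D$}

Let $D_U$ be the set of nodes in the subtree of $D$ rooted at $U$. A \emph{fragment} with \emph{top} $U$ is either \emph{closed}, of the form $D_U$, or \emph{open}, of the form $D_U\setminus D_Z$ for a proper descendant $Z$ of $U$, called its \emph{hole}. An open fragment is \emph{elementary} if $Z$ is a child of $U$. A fragment $F$ is divided into \emph{parts} as follows.
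\begin{enumerate}
\item[(a)] A closed fragment with a single node has no parts.
\item[(b)] An elementary fragment has the single part $D_W$, where $W$ is the sibling of $Z$.
\item[(c)] Any other fragment is \emph{split} at a node $W\in F\setminus\{U\}$, which must be an ancestor of $Z$ if $F$ is open. The parts are $F'=D_U\setminus D_W$ and $F''=F\cap D_W$.
\end{enumerate}
Applying these rules recursively to $D=D_V$ produces a \emph{hierarchy}, in which any two fragments are nested or disjoint. The size $|F|$ is the number of nodes of $F$, and $F$ has \emph{class} $j$ if $2^j\le|F|<2^{j+1}$.

\begin{lemma}\label{lem:hier}
In $O(n\log k)$ time we can build a hierarchy in which each node of $D$ lies in $O(1)$ fragments of each class. In particular, there are $O(n/2^j)$ fragments of class $j$, and
\begin{equation}\label{eq:total}
\sum_F\min\{|F|,k\}=O(n\log k).
\end{equation}
\end{lemma}
\begin{proof}
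Compute all the sizes $|D_U|$ first. Consider a fragment $F$ of size $s$ to which rule (c) applies.

If $F$ is closed, walk down from its top, always to a larger child, and split at the first node $W$ with $|D_W|\le s/2$. A larger child has at least a third of the size of its parent, so $|D_W|>s/6$. Both parts have size at most $5s/6$.

If $F$ is open, let $U=U_1,\dots,U_{m+1}=Z$ be the path to its hole, and let $P_i=D_{U_i}\setminus D_{U_{i+1}}$. Take the first $i$ with $|P_1|+\dots+|P_i|>s/2$. Split at $U_i$ if $i>1$, and then split the fragment containing $P_i$ at $U_{i+1}$ if $i<m$. This leaves at most two fragments of size at most $s/2$, together with the elementary fragment $P_i$, whose part is closed. Continue recursively with these.

Along a descending chain of the hierarchy, the size thus shrinks to at most $5/6$ of its value every five steps. So a chain has $O(1)$ fragments of each class. The total size of class $j$ is then $O(n)$, which gives the number of its fragments, and summing over $j$ gives~\eqref{eq:total}. Each split is found by walking along a path of $F$, which has at most $\min\{|F|,k\}$ nodes. The running time follows from~\eqref{eq:total}.
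\end{proof}

From now on, all fragments belong to this hierarchy, which does not depend on $\cA$.

\subsection{\textbf{ExactTest}: computing the sets of a fragment from those of its parts}

\begin{notation}
For a fragment $F$ with top $U$, let $X_F$ be the set of all $t\le k$ such that the vertex set $U$ can be partitioned into $t$ admissible nodes of $F$. If $F$ has a hole $Z$, define $Y_F$ in the same way for the vertex set $U\setminus Z$. We write $A+B=\{a+b\mid a\in A,\ b\in B,\ a+b\le k\}$.
\end{notation}

Both $X_F$ and $Y_F$ are subsets of $\{1,\dots,\min\{|F|,k\}\}$, and $\cA$ is feasible if and only if $k\in X_D$.

\begin{claim}\label{cl:rec}
In cases (a) and (b), $X_F=\{1\}$ if $U\in\cA$, and $X_F=\emptyset$ otherwise. In case (b), $Y_F=X_{D_W}$. In case (c),
$$X_F=X_{F'}\cup(Y_{F'}+X_{F''}),\qquad\text{and}\qquad Y_F=Y_{F'}+Y_{F''}\ \text{ if $F$ is open}.$$
\end{claim}
\begin{proof}
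Case (a) is immediate. In case (b), $U$ is the only node of $F$ that meets $Z$, and $U\setminus Z=W$.

In case (c), consider a partition of $U$ into nodes of $F$. If it contains a proper ancestor of $W$, then it contains no node of $F''$, so it lies in $F'$. Otherwise it consists of a partition of $U\setminus W$ into nodes of $F'$ and a partition of $W$ into nodes of $F''$. A partition of $U\setminus Z$ contains no ancestor of $W$, because $Z\subset W$. Hence it consists of a partition of $U\setminus W$ in $F'$ and one of $W\setminus Z$ in $F''$. Conversely, any two partitions of these kinds can be joined.
\end{proof}

We store the sets as bit vectors packed into words, and compute sumsets in the standard way.

\begin{lemma}\label{lem:sumset}
After $O(n)$ preprocessing, the sumset of two subsets of $\{1,\dots,L\}$, where $L\le n$, can be computed in $O(1+L\log^2(2L)/\log n)$ time. In particular, the time is $O(L\log(2L))$.
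\end{lemma}
\begin{proof}
Let $\ell=\lceil\log(L+1)\rceil$. In the product of $\sum_{a\in A}2^{a\ell}$ and $\sum_{b\in B}2^{b\ell}$, the $\ell$-bit field at position $t$ holds the number of representations $t=a+b$, since this number is less than $2^\ell$. The factors occupy $m=O(1+L\ell/\log n)$ words. They can be multiplied in $O(m\log(2m))$ time by the fast Fourier transform with $O(\log n)$ bits of precision~\cite[Section 4.3.3]{Knuth}, using one precomputed table of $O(n)$ roots of unity.

Converting between bit vectors and fields takes $O(m)$ time. If $\ell\le\frac12\log n$, we convert $\lfloor\log n/(2\ell)\rfloor$ fields at once, using precomputed tables of size $O(\sqrt n)$ for each such $\ell$. Otherwise we convert one field at a time.
\end{proof}

\begin{theorem}\label{thm:exact}
All the sets $X_F$ and $Y_F$ can be computed in $O(n+n\log^3k/\log n)$ time. If $\cA$ is feasible, a $k$-pruning contained in $\cA$ can then be found in $O(n\log k)$ time.
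\end{theorem}
\begin{proof}
Apply Claim~\ref{cl:rec} from the bottom up. There are $O(n)$ fragments, and by Lemma~\ref{lem:sumset} each costs $O(1+\min\{|F|,k\}\log^2k/\log n)$. The first bound follows from~\eqref{eq:total}. To recover a pruning, trace $k\in X_D$ down through the recurrences, finding each representation $t=a+b$ by trying all $a$. Each fragment is visited at most once, so~\eqref{eq:total} bounds the time.
\end{proof}

\subsection{\textbf{ParityTest}: computing the sets modulo 2}

A sumset can be estimated by repeated random parity computations, where each repetition halves the probability of missing a given element. A pruning may depend on about $k$ sumsets, so a direct union bound asks for about $\log k$ repetitions, and this saves nothing over Lemma~\ref{lem:sumset}. We show that $O(\log\log k)$ repetitions suffice.

Let $\cC\subseteq\cA$ be a $k$-pruning, and put $t_F=|\cC\cap F|$. Call $F$ \emph{used} if $t_F>0$. If $F$ is used and has top $U$, then $\cC$ contains no proper ancestor of $U$, so $\cC\cap D_U$ partitions $U$. If $F$ is closed, or if $\cC$ contains a proper ancestor of its hole $Z$, then $\cC\cap F$ partitions $U$, and we put $S_F=X_F$. Otherwise $\cC\cap F$ partitions $U\setminus Z$, and we put $S_F=Y_F$. In both cases $t_F\in S_F$.

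By the proof of Claim~\ref{cl:rec}, there are two possibilities for a used fragment that is split. Either only $F'$ is used, and then $S_F=X_F$ and $S_{F'}=X_{F'}$. Or both parts are used, and then $S_{F'}+S_{F''}$ is the sumset in the formula for $S_F$. In the second case we call $F$ \emph{ambiguous} for $\cC$ if
$$t_F=a+b\qquad\text{for some } a\in S_{F'} \text{ and } b\in S_{F''}\text{ with } a\ne t_{F'}.$$

The following lemma is the reason that few repetitions are needed.

\begin{lemma}\label{lem:amb}
Every feasible set $\cA$ contains a $k$-pruning for which any family of pairwise disjoint ambiguous fragments has at most $\log(k+1)$ members. This pruning has $O(\log^2k)$ ambiguous fragments of size at most $k$.
\end{lemma}
\begin{proof}
List the fragments so that each precedes its parts. Choose a $k$-pruning $\cC\subseteq\cA$ whose vector $(t_F)_F$ is lexicographically largest. Let $F_1,\dots,F_m$ be pairwise disjoint and ambiguous for $\cC$.

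Fix $i$, take $a$ and $b$ as in the definition for $F_i$, and put $d_i=|a-t_{F'_i}|$. Then $1\le d_i\le t_{F_i}$. We can replace $\cC\cap F'_i$ by a partition of the same vertex set into $a$ admissible nodes of $F'_i$. Alternatively, we can replace $\cC\cap F''_i$ by a partition of the same vertex set into $b$ admissible nodes of $F''_i$. Since $b-t_{F''_i}=-(a-t_{F'_i})$, one of these replacements raises the number of clusters by $d_i$ and the other lowers it by $d_i$. The families $\cC\cap F_i$ are disjoint, so replacements for different $i$ can be made independently.

We have $\sum_id_i\le k$, so the subset sums of the $d_i$ take at most $k+1$ values. Suppose $2^m>k+1$. Then two different subsets have the same sum, which gives a nonzero vector $\varepsilon\in\{-1,0,1\}^m$ with $\sum_i\varepsilon_id_i=0$. Call $F_i$ \emph{modified} if $\varepsilon_i\ne0$. By making replacements inside the modified fragments only, we obtain $k$-prunings $\cC^+,\cC^-\subseteq\cA$ with
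$$|\cC^\pm\cap F_i|=t_{F_i}\pm\varepsilon_id_i .$$

Let $F$ be the first fragment in the list for which $|\cC^+\cap F|$ or $|\cC^-\cap F|$ differs from $t_F$. It exists, because the modified fragments have this property. For the same reason, $F$ is not strictly contained in a modified fragment. Thus every modified fragment is contained in $F$ or disjoint from it, and
$$|\cC^\pm\cap F|=t_F\pm\sum_{i:\,F_i\subseteq F}\varepsilon_id_i .$$
The sum is nonzero by the choice of $F$. So one of $\cC^+,\cC^-$ has a lexicographically larger vector than $\cC$, a contradiction. Hence $m\le\log(k+1)$.

The inclusion-minimal ambiguous fragments are pairwise disjoint, and every ambiguous fragment contains one of them. By Lemma~\ref{lem:hier}, each of them lies in $O(\log k)$ fragments of size at most $k$. The second statement follows.
\end{proof}

For $A,B\subseteq\{1,\dots,L\}$, let $\Odd(A,B)$ be the set of elements of $A+B$ that have an odd number of representations. It can be computed in $O(L)$ time, by the case $p=2$ of the following result.

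\begin{lemma}[{\cite[Lemma 2.2]{CJVX}}]
For a prime $p\le L^{O(1)}$, the convolution of two sequences of length $L$ over $\mathbb{F}_p$ can be computed deterministically in $O(L\log p)$ time on a word RAM.
\end{lemma}

Given an integer $\rho\ge1$, draw independent, uniformly random subsets $A_1,\dots,A_\rho$ of $A$, and put
$$A\oplus B=\Odd(A,B)\cup\Odd(A_1,B)\cup\dots\cup\Odd(A_\rho,B).$$
This is a subset of $A+B$, computed in $O(\rho L)$ time. Because of its first term, it always contains the elements with exactly one representation. Any other element of $A+B$ is missed with probability at most $2^{-\rho}$, since a random subset of a nonempty set has odd size with probability $\frac12$.

\begin{theorem}\label{thm:parity}
Let $\tau=\lceil\log k\rceil$. There is a test running in $O(n\log k\log\log k)$ time that rejects every infeasible set and accepts each feasible set with probability at least $1-1/(2\tau)$.
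\end{theorem}
\begin{proof}
Evaluate the recurrences of Claim~\ref{cl:rec}. At fragments of size at most $k$, replace $+$ by $\oplus$ with fresh random bits. At larger fragments use exact sumsets. Mark the computed sets with a tilde, and accept if $k\in\widetilde X_D$. By induction each computed set is contained in the true one, so an infeasible set is rejected.

Let $\cA$ be feasible, and fix the pruning given by Lemma~\ref{lem:amb}. Suppose that the test rejects, so that $t_D=k\notin\widetilde S_D$. Take a minimal used fragment $F$ with $t_F\notin\widetilde S_F$. Cases (a) and (b) cannot lose $t_F$, and neither can a split in which only $F'$ is used. So $F$ is split into two used parts, and by minimality
$$t_F=t_{F'}+t_{F''}\in\widetilde S_{F'}+\widetilde S_{F''}.$$
Therefore $|F|\le k$ and the operation $\oplus$ missed $t_F$. It follows that $t_F$ has a second representation in the computed sets, and hence in the true sets. Thus $F$ is ambiguous.

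The ambiguous fragments do not depend on the random bits, and $O(\log^2k)$ of them have size at most $k$. For each of these, conditionally on the sets computed for its parts, the probability that $t_F$ belongs to their sumset and is missed is at most $2^{-\rho}$. So the test rejects with probability $O(2^{-\rho}\log^2k)$. This is at most $1/(2\tau)$ for a suitable $\rho=O(\log\log k)$.

By~\eqref{eq:total}, the fragments of size at most $k$ cost $O(\rho n\log k)$ in total. There are $O(n/k)$ larger fragments, and each costs $O(k\log k)$.
\end{proof}

\subsection{Complexity of the algorithm}

A binary search over the nodes of $D$ has up to $\lceil\log N\rceil$ rounds. Only the first $\lceil\log k\rceil$ of them need a full test.

\begin{theorem}\label{thm:main}
Given a maximum spanning tree, Problem~\ref{p:fixed} can be solved:
\begin{enumerate}
\item deterministically in time $O(n\log k+n\log^4k/\log n)$, which is $O(n\log^3k)$, using $O(n\log k)$ weight operations;
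\item by a Las Vegas algorithm in expected time $O(n\log^2k\log\log k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run \textbf{BuildTop} and \textbf{Decompose}. Rank the nodes of $D$ by increasing value, breaking ties by index, and let $\cA_i$ consist of the first $i$ nodes. The set $\cA_0$ is infeasible and $\cA_N$ is feasible. Let $i^*$ be the least index of a feasible set. Every $k$-pruning has a node of rank at least $i^*$. So any $k$-pruning in $\cA_{i^*}$ is a best one, and it solves Problem~\ref{p:fixed} by Theorem~\ref{thm:pruning}. Once $i^*$ is known, Theorem~\ref{thm:exact} finds such a pruning. Its clusters are listed by deleting from $T$ the $k-1$ edges removed above it.

We find $i^*$ by binary search, maintaining indices $i_0<i^*\le i_1$ and the unsorted list of nodes with ranks in $(i_0,i_1]$. Each round halves the list by linear-time median selection, which takes $O(n)$ time over all rounds. These selections and \textbf{BuildTop} contain all the weight operations.

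Let $\tau=\lceil\log k\rceil$. In the first $\tau$ rounds, or until the search ends, we run \textbf{ExactTest} from scratch. Then we run it on $\cA_{i_0}$ and keep all the sets. This takes $O(n\log k+n\log^4k/\log n)$ time.

In a round $t>\tau$, the set to be tested differs from the last one tested in $O(n/2^t)$ nodes. We recompute only the fragments that contain one of these nodes. We mark them by climbing the hierarchy from each such node until we meet a marked fragment, and then process them in postorder. By Lemma~\ref{lem:hier}, $O(n/2^{\max\{j,t\}})$ fragments of class $j$ are marked, and each costs $O(2^{\min\{j,\tau\}}\log k)$. Up to a constant factor, all these rounds together cost at most
$$n\log k\sum_{j\ge0}\sum_{t>\tau}2^{\min\{j,\tau\}-\max\{j,t\}}
= n\log k\Bigl(\sum_{j\le\tau}2^{j-\tau}+\sum_{j>\tau}(j-\tau+1)2^{\tau-j}\Bigr)=O(n\log k).$$
This proves the first statement.

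For the second, use \textbf{ParityTest} in the first $\tau$ rounds. Its positive answers are correct, so $\cA_{i_1}$ is always feasible. The exact test of $\cA_{i_0}$ that follows takes $O(n\log^2k)$ time. If it reports that $\cA_{i_0}$ is infeasible, then $i_0<i^*\le i_1$, and we continue as above. Otherwise we restart the search. By Theorem~\ref{thm:parity}, a restart has probability at most $\tau\cdot1/(2\tau)=\frac12$. So the expected number of attempts is at most two, each costs $O(n\log^2k\log\log k)$, and the output is always optimal.
\end{proof}

\begin{theorem}\label{thm:free}
Given a maximum spanning tree, Problem~\ref{p:free} can be solved deterministically in $O(n\log n)$ time.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:top} with $k=n$ computes all of $\cD$. Let $g(C)$ be the least possible maximum of $\varPhi$ over a partition of the node $C$ into nodes. Then $g(C)=\varPhi(C)$ for a leaf, and
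$$g(C)=\min\bigl\{\varPhi(C),\max\{g(C_1),g(C_2)\}\bigr\}$$
for a node with children $C_1,C_2$. By Theorem~\ref{thm:pruning}, the optimum is the larger value of $g$ at the two children of $V$. These numbers and a corresponding pruning are found in $O(n)$ time.
\end{proof}

The table of~\cite{CDK} also contains the optimal values for all smaller numbers of clusters. These can be obtained from the same hierarchy.

\begin{corollary}
There is a constant $\epsilon>0$ such that all of $\OPT_2,\dots,\OPT_k$ can be computed deterministically from a maximum spanning tree in $O(nk^{1/2-\epsilon})$ total time.
\end{corollary}
\begin{proof}
Make every node admissible. Replace each set $X_F$ or $Y_F$ by the vector whose entry $t$ is the least maximum of $\varPhi$ over the corresponding partitions into $t$ nodes, or $\infty$ if there is none. The proof of Claim~\ref{cl:rec} still applies. Unions become entrywise minima, and sumsets become convolutions $\min_{a+b=t}\max\{A[a],B[b]\}$. Fischer, Jin, Polak and Uzna\'nski~\cite[Theorem 5.2]{FJPU} compute such a convolution of integer vectors of length $L$ deterministically in $O(L^{3/2-\epsilon})$ time, where we may assume $\epsilon<\frac12$. Replacing our entries by their ranks takes $O(L\log L)$ time. By Lemma~\ref{lem:hier}, the total is
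$$O\Bigl(\sum_j \frac{n}{2^j}\min\{2^j,k\}^{3/2-\epsilon}\Bigr)=O(nk^{1/2-\epsilon}).$$
By Theorem~\ref{thm:pruning}, the vector that replaces $X_D$ holds the required values.
\end{proof}

\section{Lower bounds}

In this section $G$ is itself a tree, so a $k$-clustering is obtained by cutting $k-1$ edges. We use Ben-Or's theorem~\cite{BenOr}: there are constants $c_1,c_2>0$ such that an algebraic computation tree deciding membership in a subset of $\mathbb{R}^m$ with $\kappa$ connected components has depth at least $c_1\log\kappa-c_2m$.

For $s\ge2$ and $x\in(2^{-s},1)^{s-1}$, sort the coordinates of $x$ and add the two endpoints, to obtain
$$1=y_0>y_1\ge\dots\ge y_{s-1}>y_s=2^{-s}.$$
We say that $x$ has a \emph{gap} at $j$, where $0\le j<s$, if $y_{j+1}/y_j<\frac12$. The $s$ ratios have product $2^{-s}$. Hence the vectors without a gap are exactly the $(s-1)!$ permutations of $(2^{-1},\dots,2^{-(s-1)})$.

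\begin{lemma}\label{lem:gadget}
Let $n$ be sufficiently large and $2\log n\le k\le n/2$. Put $s=\lfloor k/8\rfloor$, and let $q=3^d$ be the largest power of $3$ with $2sq\le n/4$. For $x_1,\dots,x_q\in(2^{-s},1)^{s-1}$ there is a weighted tree on $n$ vertices such that $\OPT_k<\frac12$ if and only if some $x_i$ has a gap. Its shape depends only on $n$ and $k$, and each edge carries a fixed constant or a fixed coordinate of some $x_i$.
\end{lemma}
\begin{proof}
The tree consists of the following pieces.
\begin{itemize}
\item For each $i$, a star with center $v_i$. It has one edge of weight $2^{-s}$, called its \emph{marker}, and for each coordinate of $x_i$ a pair of edges with that weight.
\item A path $v_1,\dots,v_q$. The edge $\{v_i,v_{i+1}\}$ has weight $2^{-s}4^{-a-1}$, where $3^a$ is the largest power of $3$ dividing $i$.
\item A \emph{spare} star with center $z$. It has a pair of edges of weight $4^{-j}$ for each $j=1,\dots,\lfloor k/2\rfloor$.
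\item The edge $\{z,v_1\}$ and, if $k$ is even, one more pendant edge at $v_1$. These \emph{light} edges have weight $4^{-n}$, which is at most a quarter of any other weight. Their number $\beta$ has the parity of $k$.
\end{itemize}
So far there are at most $2sq+k+2\le n$ vertices. We reach exactly $n$ by adding \emph{padding} edges of weight $\frac34$ to the spare star.

Suppose that $x_i$ has a gap at $j$. Cut the light edges. Cut the path into three equal blocks, do the same with the block containing $v_i$, and continue until $v_i$ is the only center in its block. This cuts $2d$ edges. Every other block has $3^a$ centers for some $a\ge0$. Together with their stars they form a cluster with $\mu=2^{-s}4^{-a}$ and $M\le\mu/4$. Next, cut the $2(s-1-j)+1$ edges of weight at most $y_{j+1}$ in the star of $v_i$. The cluster of $v_i$ now has value $y_{j+1}/y_j<\frac12$, and the detached leaves have value at most $y_{j+1}<\frac12$.

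The number of edges cut so far has the parity of $k-1$. It is at most $1+2d+2s$, which is at most $k-1$ for large $n$, because $2d\le2\log_3n<0.64k$ and $2s\le k/4$. We reach exactly $k-1$ by cutting pairs of the spare star, lightest first. All the clusters in that star have value at most $\frac13$, and the leaf of the pendant light edge has value $4^{-n}$. Hence $\OPT_k<\frac12$.

Conversely, take a $k$-clustering of value less than $\frac12$. Every cluster has an outgoing edge, and its inner edges are strictly heavier than its outgoing edges. So the light edges are cut. No padding edge is cut, since that would create a singleton of value $\frac34$. Apart from the markers, the remaining edges come in pairs of equal weight with no lighter edge between them. This is clear in the stars, and on the path we pair the edges with indices $3^a(3b+1)$ and $3^a(3b+2)$. Suppose that one edge $e$ of a pair is cut and the other edge $e'$ is not. Then the first cut edge on the way from $e'$ to $e$ leaves the cluster containing $e'$ and weighs at least $w(e')$, which is impossible.

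The number of cut markers therefore has the parity of $k-1-\beta$, which is odd. So the marker of some $v_i$ is cut. The cluster of $v_i$ then contains no edge of the path, and it consists of $v_i$ and the leaves of its $j$ heaviest pairs for some $0\le j<s$. Its value is $y_{j+1}/y_j$, so $x_i$ has a gap.
\end{proof}

\begin{theorem}\label{thm:lower}
On trees with $n$ vertices, Problem~\ref{p:free} requires $\Omega(n\log n)$ weight operations in the worst case. For $2\log n\le k\le n/2$, Problem~\ref{p:fixed} requires $\Omega(n\log k)$. Both bounds also hold for the expected cost of Las Vegas algorithms.
\end{theorem}
\begin{proof}
For Problem~\ref{p:free}, put $s=n-1$ and take the star whose weights are $2^{-s}$ and the coordinates of $x$. In a pruning with at least two clusters, the center keeps its $j$ heaviest edges for some $0\le j<s$, and the value is $y_{j+1}/y_j$. By Theorem~\ref{thm:pruning}, the optimum is less than $\frac12$ exactly when $x$ has a gap. Let $\cW$ be the set of vectors without a gap. Then $\log|\cW|=\log((n-2)!)=\Omega(n\log n)$.

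For Problem~\ref{p:fixed}, use Lemma~\ref{lem:gadget}, and let $\cW$ be the set of tuples $(x_1,\dots,x_q)$ without any gap. Since $sq>n/24$, we have $\log|\cW|=q\log((s-1)!)=\Omega(n\log k)$.

In both cases $\cW$ is a finite set in a space of dimension less than $n$. Suppose that a deterministic algorithm uses at most $\Delta$ weight operations. We can check the ranges of the coordinates, form the weights, run the algorithm, and compare the value of its clustering with $\frac12$. For fixed $n$ and $k$, this unfolds into an algebraic computation tree of depth $O(\Delta+n)$ that decides membership in $\cW$. Ben-Or's theorem gives $\Delta=\Omega(\log|\cW|)-O(n)$. Both bounds follow, because $k\ge2\log n$ tends to infinity.

Now let $\Delta$ bound the expected cost of a Las Vegas algorithm on every input. By Markov's inequality and averaging, some choice of its random bits makes it finish within $2\Delta$ weight operations on at least half of the points of $\cW$. Fix these bits, and reject whenever the algorithm does not finish within that limit. The resulting tree accepts a subset of $\cW$ with at least $|\cW|/2$ points, and the same argument applies.
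\end{proof}

Thus the time complexity of Problem~\ref{p:free} is $\Theta(n\log n)$. For Problem~\ref{p:fixed}, the number of weight operations needed is $\Theta(n\log k)$ throughout the range $2\log n\le k\le n/2$, and the total time is $\Theta(n\log k)$ for $2\log n\le k\le2^{(\log n)^{1/3}}$. For larger $k\le n/2$, a factor of $O(\log k\log\log k)$ remains between the lower bound and our expected running time, and we do not know whether it can be removed.

\end{document}
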